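# The storage cost of safe exploration in reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe exploration algorithms keep a map of what they have learned. The recent CoLSafe-MDP algorithm, for example, obtains constant-time estimator updates by storing statistics for every state. We determine how much storage any algorithm needs on a grid with $n$ states and one $L$-Lipschitz safety constraint. The answer jumps at a critical value of the safety margin $\epsilon$. On the Euclidean planar grid, it is $\Theta(n)$ bits for $\epsilon\le(\sqrt2-1)L$ and $\Theta(\log\log n)$ bits for every larger margin. The linear lower bound holds for randomized agents with unlimited time, although every move is reversible. We prove the same dichotomy in every dimension $d\ge2$ and for a class of norms that includes all $\ell_p$ norms, and we give the Euclidean threshold in closed form.

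## I. Introduction

A rover drives up an unfamiliar valley, finds nothing worth sampling, and turns back. It knows its position, each of its moves can be undone, and it can measure the ground beneath it as often as it likes. Does it need to remember its route, or can it find a safe way home by measuring again?

Safe exploration methods for Markov decision processes (MDPs) avoid this question by storing the whole certified safe set. Murali, Deka and Baumann [1] recently adapted these methods to agents with limited computing resources. Their algorithm, CoLSafe-MDP, replaces Gaussian process inference by a Nadaraya-Watson estimator that is updated in constant time. The price is a table with an entry for each of the $n$ states. We ask how far this table can be reduced.

The difficulty is that Lipschitz certificates have a direction. A measurement at $x$ may prove that $y$ is safe, while nothing safely measurable from $y$ proves that $x$ is safe. An agent that forgets $x$ has then passed through a one-way door.

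### 1) Contributions

- We define a critical margin $\epsilon^*$ that depends only on the norm. Below it, every agent needs $\Omega(n)$ bits, even with exact measurements and unlimited time. The table of [1] is then optimal up to its word length.
- Above $\epsilon^*$, we give an agent that uses $O(\log\log n)$ bits and constant computation per step, under the noise assumption of [1]. Its exploration time is within a logarithmic factor of the worst case of the bound in [1].
- We show that both storage bounds are tight, and we compute $\epsilon^*$ for the Euclidean norm in every dimension.

### 2) Related work

SafeOpt [2] optimizes over the set that can be certified with a given margin. This benchmark was carried over to MDPs in [3], [4], with a returnability requirement related to [5]. The methods in [1], [6] reduce the computational cost. None of these papers proves a storage lower bound, and we know of no earlier one for this problem.

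Memory bounds are known in neighbouring settings. Unconstrained Lipschitz bandits need only logarithmic memory for near-optimal regret, unless adaptivity is also restricted [7]. Shields for higher-order safety properties need to remember several past states [8]. That proof, like ours, makes the controller reproduce information it saw earlier, but there the specification itself depends on the history.

In graph exploration, logarithmic memory suffices for planar mazes [9], and random walks cover undirected graphs in polynomial time [10]. The closest lower bound is that of Fraigniaud and Ilcinkas [11], who show that deterministic exploration of anonymous directed graphs needs at least linear memory. Their obstruction disappears for a random walk with unlimited time. Ours holds against randomization, on a known undirected grid.

We use several classical ideas: minimal Lipschitz extensions [12], accepting moves so that a Markov chain becomes reversible [13], finite-memory hypothesis testing [14], and entrywise perturbation of Markov chains [15].

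## II. Problem setting

Fix $d\ge2$. The state space is $\mathcal S=\{0,\dots,m-1\}^d$, and $n=m^d$. The action set is a fixed finite set $\mathcal A\subset\mathbb Z^d$ that contains $0$ and all $\pm e_i$. Action $a$ moves $s$ to $s+a$ if this point lies in $\mathcal S$, and has no effect otherwise. The grid world of [1] has $d=2$ and five actions.

Distances are measured in a norm with $\|e_i\|=1$ that is *monotone*: if $|x_i|\le|y_i|$ for all $i$, then $\|x\|\le\|y\|$. Hence $\|x\|_\infty\le\|x\|\le d\|x\|_\infty$.

The reward $r:\mathcal S\to[0,R_{\max}]$ and the safety function $g:\mathcal S\to\mathbb R$ are unknown. A state is safe if $g(s)\ge0$. We take the assumptions of [1], rescaled so that $L=1$.

**Assumption 1.** At each step the agent measures $r$ and $g$ at its current state. Conditionally on the past, each error has mean zero and is $\sigma$-sub-Gaussian.

**Assumption 2.** The initial state $s_0$ is safe.

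**Assumption 3.** Both $r$ and $g$ are $1$-Lipschitz.

For $\alpha\ge0$, write
$$x\to_\alpha y\quad\text{if}\quad g(x)\ge\|x-y\|+\alpha .$$
An *$\alpha$-chain* is a sequence of such steps. For a margin $\epsilon>0$, let $\mathcal R_\epsilon$ consist of $s_0$ and all states reached from it by $\epsilon$-chains.

Let $\mathrm{Box}(x,y)$ be the lattice box with opposite corners $x$ and $y$. A *monotone path* from $x$ to $y$ is a shortest path of unit steps, and it stays in this box. If $x\to_\alpha y$, then $x\to_\alpha y'$ for all $y'\in\mathrm{Box}(x,y)$. Reachability and returnability are therefore automatic, and $\mathcal R_\epsilon$ is the benchmark set of [3].

In [1], exploration ends when the confidence widths on the certified set are at most $2\bar\beta$. A certified set that has stopped growing at these widths contains $\mathcal R_{2\bar\beta}$, so $\epsilon$ corresponds to $2\bar\beta$.

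An *$M$-bit agent* has at most $2^M$ memory states. At each step it sees its position, its measurement and its memory state. It then draws an action and a new memory state according to a time-independent rule. The rule may depend arbitrarily on the known parameters, including $m$ and $s_0$. Position, randomness and computation are free.

Put $r_0=\min\{1,R_{\max}\}$, and fix $\sigma>0$, $\eta\in(0,r_0)$ and $\delta\in(0,1/4)$. An agent is *successful* if, on every instance satisfying Assumptions 1–3, with probability at least $1-\delta$,

1. it never visits an unsafe state, and
2. it eventually stays at a state with reward at least $\max_{\mathcal R_\epsilon}r-\eta$.

For every discount factor $\gamma$, staying there loses at most $\eta/(1-\gamma)$ against any policy confined to $\mathcal R_\epsilon$. This is the form of the guarantee in [1, Thm. 2].

Let $M_\epsilon(n)$ be the least $M$ such that a successful $M$-bit agent exists for every $s_0$. Asymptotic notation refers to $m\to\infty$ with all other parameters fixed.

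## III. Storage bounds for safe exploration

This section presents the constructions and results. Their proofs are in Section VI.

### A. One-way doors

Consider two Lipschitz terrains in the Euclidean plane, with $\epsilon=0.3$:
$$
\begin{matrix}\mathbf{1.72}&0.72&0.3\\0.72&\mathbf{1.3}&\mathbf{1.3}\\-0.1&0.72&0.3\end{matrix}
\qquad\qquad
\begin{matrix}-0.1&0.72&0.3\\0.72&\mathbf{1.3}&\mathbf{1.3}\\\mathbf{1.72}&0.72&0.3\end{matrix}
$$
In each, the bold cells form an $\epsilon$-chain from left to right. The terrains differ only in the two left corners. A returning agent that has forgotten which corner it came from cannot find out without risking a violation.

In general, suppose that $0\to_\epsilon v$ for a lattice vector $v\neq0$, and that the chain continues beyond $v$. Then $g(v)\ge1+\epsilon$, and so $g\ge\epsilon+\phi_v$, where
$$\phi_v(x)=\max\{\|v\|-\|x\|,\ 1-\|x-v\|\}.$$
The margin needed to certify a way back from this information is
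$$c(v)=\min\ \max_{0\le i<\ell}\big(\|x_{i+1}-x_i\|-\phi_v(x_i)\big).\tag{1}$$
The minimum is over sequences of distinct points $v=x_0,\dots,x_\ell=0$ in $\mathrm{Box}(0,v)$. We define the *critical margin* as
$$\epsilon^*=\sup_{v\in\mathbb Z^d\setminus\{0\}}c(v).$$
Since $\phi_v(v)=1$ and $\phi_v\ge0$ on the box, we have $0\le c(v)\le1$.

### B. A terrain that must be memorized

Fix $v$ and $0<\epsilon<c(v)$. Sign changes preserve the norm, so we may assume that $v$ has nonnegative coordinates. Define the lattice rays $P^-=\{-te_1:t\ge0\}$ and $P^+=\{v+te_1:t\ge0\}$, and put
$$\psi(x)=\epsilon+\max\{\|v\|-\|x\|,\ 1-\operatorname{dist}(x,P^-\cup P^+)\}.$$
This describes a door with an incoming and an outgoing corridor. Let $E\subseteq\mathbb Z^d$ consist of $P^+$ and all points reached from it by $0$-chains for $\psi$.

Fix an integer $\rho$ with $\rho\ge\|v\|+2$ and $\rho\ge\max_{a\in\mathcal A}\|a\|_\infty$. The part of the door that is visible from behind is
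$$T=\{y\in E:y_1\le\rho\}.$$

**Lemma 1.** Every $y\in T$ satisfies $\|y\|_\infty\le\rho$.

We build terrains from *cones* $x\mapsto h-\|x-y\|$, with centre $y$ and height $h$. A *corridor* along a lattice path consists of a cone of height $1+\epsilon$ at each point of the path.

Put $K=5\rho$ and $o_\pm=\pm Ke_2$. A *gadget* with sign $\chi\in\{+,-\}$ has two parts.

- Its *entrance* consists of the corridor along the polygonal line through $-3Ke_1$, $-Ke_1$, $o_\chi-Ke_1$, $o_\chi$, and a cone of height $\|v\|+\epsilon$ at $o_\chi$.
- Its *exit* contains, for both signs $\tau$, a cone of height $\psi(y)$ at $o_\tau+y$ for each $y\in T$. For both signs it also contains a corridor that runs straight from $o_\tau+v$ to $o_\tau+v+Ke_1$, follows a fixed monotone path to $2Ke_1$, and continues straight to $3Ke_1$.

The exit does not depend on $\chi$. It shows the backs of two doors, only one of which exists. All heights are less than $\rho$.

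Next, let $m'=\lfloor m/(6K)\rfloor$, and consider the coarse grid $\{2K+6Kj:0\le j<m'\}^d$. Take a serpentine Hamiltonian path that traverses its rows parallel to $e_1$ one after another. Choose a vertex $s_0$ that splits the path into two arms, each with at least
$$k=\big\lfloor (m'-1)(m')^{d-1}/2\big\rfloor=\Omega(n)$$
edges parallel to $e_1$. Orient the arms away from $s_0$, and call their ends $z_1$ and $z_2$.

Place a gadget on every edge parallel to $e_1$, reflecting its first coordinate when the orientation requires it. Place a straight corridor on every other edge. Let $X$ be the vector of gadget signs, and let $g_X$ be the maximum of all the cones.

All centres lie in $\mathcal S$, the function $g_X$ is $1$-Lipschitz, and $s_0$ is safe. Corridors are $\epsilon$-chains and $o_\chi\to_\epsilon o_\chi+v$. Hence $z_1,z_2\in\mathcal R_\epsilon$ for every $X$.

Number the gadgets on the arm ending at $z_1$ in order from $s_0$. A cone is *downstream* of gadget $i$ if it belongs to the exit of that gadget or to a later edge of the arm. All other cones are *upstream*. Let $G_i$ be the maximum of the downstream cones, and put
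$$F_i=\{x\in\mathcal S:G_i(x)\ge0\}.$$
Both depend only on the signs $X_j$, $j>i$, of this arm. The sets $F_i$ decrease with $i$ and contain $z_1$.

**Lemma 2.** For every $X$ and $i$:

(a) $g_X=G_i$ on $F_i$, and $z_2\notin F_i$.

(b) If one action leads from $F_i$ to a safe state $x\notin F_i$, then $x_2$ has sign $X_i$ in the coordinates of gadget $i$.

To leave the arm, an agent must therefore reproduce each sign before it can observe that sign again.

**Theorem 1.** Let $X$ and $\beta\in\{1,2\}$ be independent and uniform. Take $g=g_X$ and $r=r_0\mathbf 1_{\{z_\beta\}}$, with no noise or with i.i.d. Gaussian noise. Every $M$-bit agent satisfies
$$\mathbb P(\text{it visits both }z_1\text{ and }z_2\text{ before any violation})\le2^{M+1-k},$$
$$\mathbb P(\text{it visits }z_\beta\text{ before any violation})\le\tfrac12+2^{M-k}.$$

**Remark 1.** A clock that runs for $t$ steps can be simulated with $\lceil\log_2(t+1)\rceil$ bits. Thus an agent with $o(n)$ bits and a free clock still needs $2^{\Omega(n)}$ steps.

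### C. Exploring without a map

Now let $\epsilon>\epsilon^*$, and put
$$\Delta=\tfrac12\min\{\epsilon-\epsilon^*,\eta\},\qquad W=\lceil2d/\Delta\rceil^d.$$
A *loop* is a directed cycle of at least two distinct lattice points with $\ell_\infty$-diameter at most $W$. Consecutive points need not be adjacent. Above the critical margin, loops suffice to make progress.

**Lemma 3.** For each $b\in\mathcal R_\epsilon\setminus\{s_0\}$ there is a $\Delta$-chain of distinct states $s_0=y_0,\dots,y_\ell=b$ with $\|y_{i+1}-y_i\|_\infty\le W$ for all $i$. Moreover, for $i\le\ell-2$, the states $y_i$ and $y_{i+1}$ lie on a loop in $\mathcal S$ that is a closed $\Delta$-chain.

Noise creates a second difficulty. A borderline certificate may pass a test once and then fail repeatedly. We need a test whose acceptance probability is almost independent of the history, even for borderline values.

**Lemma 4.** For any fixed $\Delta>0$ and any $\xi\in(0,1/2)$, there are a function $\pi:\mathbb R\to[0,1]$ and a procedure $\mathrm{Test}(F,\theta)$, for $F\in\{r,g\}$ and $\theta\in\mathbb R$, with the following properties.

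- $\pi(u)=0$ for $u<0$, and $\pi(u)=1$ for $u\ge\Delta$.
- The procedure stays at the current state $s$ for $N=O(\log^2(1/\xi))$ steps and uses $O(\log N)$ bits.
- Conditionally on the past, it accepts with probability within $\xi$ of $\pi(F(s)-\theta)$.

Let $\mathcal L$ be the finite set of loops through the origin, each written as $(u_0,\dots,u_{\ell-1})$ with $u_0=u_\ell=0$. Define
$$p_0=\frac1{|\mathcal L|(W+1)^d},\qquad p=\frac{\delta p_0^2}{3n},\qquad \theta_j=R_{\max}-j\Delta,\qquad J=\lceil R_{\max}/\Delta\rceil+1.$$

**Algorithm 1.** Set $j=1$ and repeat the following round. The position $x$ at the start of a round is its *base*.

1. Draw $u\in\mathcal L$ uniformly. If some $x+u_i$ lies outside $\mathcal S$, go to step 4.
2. For $i=0,\dots,\ell-1$, do the following at $x+u_i$.
   - If $\mathrm{Test}(r,\theta_j)$ accepts, stay forever.
   - If $\mathrm{Test}(g,\|u_{i+1}-u_i\|)$ accepts, follow a fixed monotone path to $x+u_{i+1}$. Otherwise, retrace this round's moves to $x$ and go to step 4.
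3. Retrace this round's moves to a uniformly chosen point of the loop.
4. If the current position is $s_0$, increase $j$ by one with probability $p$. If $j>J$, stay forever.

The base changes only after an entire loop has been certified. This makes the bases a symmetric random walk, up to the error $\xi$ per test.

**Theorem 2.** If $\epsilon>\epsilon^*$, Algorithm 1 with a suitable $\xi=\Theta(n^{-2})$ is successful. It uses $O(\log\log n)$ bits and $O(1)$ arithmetic operations and random draws per step. With probability at least $1-\delta$, it succeeds and stops within $O(n^2\log^2n)$ steps.

### D. The threshold

Neither order of growth can be improved.

**Lemma 5.** For every $\epsilon>0$, we have $M_\epsilon(n)=O(n)$ and $M_\epsilon(n)\ge\log_2\log_2n-O(1)$.

**Theorem 3.** For every $\epsilon>0$,
$$
M_\epsilon(n)=\begin{cases}\Theta(n),&\epsilon<\epsilon^*,\\ \Theta(\log\log n),&\epsilon>\epsilon^*.\end{cases}
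$$
If the supremum defining $\epsilon^*$ is attained, the first case also includes $\epsilon=\epsilon^*$.

**Remark 2.** The threshold does not depend on $\sigma$ or $\mathcal A$. In particular, allowing diagonal moves does not change it.

## IV. Evaluation of the threshold

### A. Euclidean and $\ell_p$ distances

**Proposition 1.** For the Euclidean norm,
$$\epsilon^*=\min_{1\le k\le d}\ \max\big\{\sqrt k-1,\ 1-\sqrt d+\sqrt{d-k}\big\},\tag{2}$$
and the supremum is attained at $v=(1,\dots,1)$. For the $\ell_p$ norm, $\epsilon^*=0$ if and only if $p\in\{1,\infty\}$.

Evaluating (2) gives the following values, in units of $L$ times the grid spacing.

| Dimension | Critical margin |
|---|---|
| $2\le d\le4$ | $\sqrt2-1$ |
| $5\le d\le14$ | $1-\sqrt d+\sqrt{d-2}$ |
| $15\le d\le32$ | $\sqrt3-1$ |
| $d\ge33$ | $1-\sqrt d+\sqrt{d-3}$ |

### B. Consequences for CoLSafe-MDP

Consider the planar grid with unit spacing. At margins $2\bar\beta\le(\sqrt2-1)L$, no estimator or data structure can reduce the storage to $o(n)$ bits.

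On the other hand, the guarantees of [1] require $\bar\beta>L\lambda$, where $\lambda$ is the kernel bandwidth. If the kernel shares any information between distinct states, then $\lambda\ge1$, and so $2\bar\beta>2L$. This is above the threshold, and Algorithm 1 meets the same benchmark without a table. Its time bound compares with the bound $D|\mathcal S|N_{\bar\beta}$ of [1], which has order $n^2\log n$ when the diameter $D$ of the safe set has order $n$.

## V. Conclusion

We have determined the order of the storage needed for safe exploration of a Lipschitz grid world. Below a critical margin, the agent must memorize linearly many bits to return safely. Above it, measuring again can replace the map.

Some questions remain. We have not optimized the constants, and those of Algorithm 1 grow quickly near the threshold. The critical point itself is undecided for any norm whose supremum is not attained. Finally, our lower bounds concern finding a near-best reachable state. They do not cover an agent that may ignore distant rewards because its discount factor is fixed.

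## VI. Proofs

### A. Proof of Lemma 1

Let $\Pi$ be the coordinatewise projection onto $\mathrm{Box}(0,v)$. By monotonicity of the norm, $\Pi$ does not increase distances. It maps $P^-$ to $0$ and $P^+$ to $v$. Since $\|v\|\ge1$, it follows that
$$\psi(x)\le\epsilon+\phi_v(\Pi x).$$
A $0$-chain for $\psi$ from $P^+$ to $P^-$ would thus project to a sequence from $v$ to $0$ in which every term of (1) is at most $\epsilon$. Erasing cycles would give $c(v)\le\epsilon$, a contradiction. Hence $E\cap P^-=\emptyset$.

Let $y\in E\setminus P^+$. There is $x\in E$ with $\psi(x)\ge\|x-y\|\ge1$. Since $x\notin P^-$,
$$\epsilon+1-\operatorname{dist}(x,P^-)\le\epsilon<1.$$
So $\psi(x)$ equals either $\epsilon+\|v\|-\|x\|$ or $\epsilon+1-\operatorname{dist}(x,P^+)$. By the triangle inequality,
$$\|y\|\le\|v\|+\epsilon\qquad\text{or}\qquad\operatorname{dist}(y,P^+)\le1+\epsilon.$$
The second alternative also holds for $y\in P^+$. Together with $y_1\le\rho$, either alternative gives $\|y\|_\infty\le\rho$. ∎

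### B. Proof of Lemma 2

Work in the coordinates of gadget $i$, and put $\chi=X_i$.

*Claim.* Suppose an upstream centre $u$ and a downstream centre $w$ satisfy $\|u-w\|_\infty<3\rho$. Then both cones belong to gadget $i$, with $u\in o_\chi+P^-$ and $w\in o_\chi+(T\cup P^+)$.

Every centre is within $\ell_\infty$-distance $K+\rho$ of its coarse edge. Edges with no common vertex are at least $6K$ apart, so their centres are more than $3\rho$ apart. The adjacent edge at $-3Ke_1$ has all its centres in $\{x_1\le-3K\}$. The adjacent edge at $3Ke_1$, if there is one, has all its centres in $\{x_1\ge3K\}$. Entrance centres of gadget $i$ have $x_1\le0$, and its exit centres have $x_1\ge-\rho$. Therefore both cones belong to gadget $i$.

It follows that $u_1>-4\rho>-K$ and $w_1<3\rho<K$. By construction, $u\in o_\chi+P^-$ and $w\in o_\tau+(T\cup P^+)$ for some sign $\tau$. Since $u_2=\chi K$ and $|w_2-\tau K|\le\rho$, we have $\tau=\chi$. This proves the claim.

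We also use that a cone is nonnegative only at $\ell_\infty$-distance less than $\rho$ from its centre.

(a) The point $z_2$ is an upstream centre on the other arm, so the claim gives $z_2\notin F_i$.

Now let $x\in F_i$. It suffices to show that any upstream cone that is nonnegative at $x$ is at most $G_i(x)$ there. Some downstream cone is also nonnegative at $x$, and the claim applies to the two centres. Move the origin to $o_\chi$.

The upstream cone is then one of those defining $\psi$. Its value at $x$ is at most $\psi(x)$, and $x_1<\rho$. The downstream cone has a centre $w\in E$ and height at most $\psi(w)$, which implies $x\in E$. Thus $x\in T$. The exit contains a cone of height $\psi(x)$ centred at $x$, so $G_i(x)\ge\psi(x)$.

(b) Since $x$ is safe and lies outside $F_i$, some upstream cone is nonnegative at $x$. Some downstream cone is nonnegative at the preceding state. An action has $\ell_\infty$-length at most $\rho$, so the claim applies. It gives $|x_2-\chi K|<\rho$. ∎

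### C. Proof of Theorem 1

Fix $\beta$ and a memory state $q$. Consider the agent started at $z_1$ with memory $q$, with $X$ uniform. Let $t_i$ be its first exit time from $F_i$. Let $A_i$ be the event that $t_i<\infty$ and that the second coordinate of $s_{t_i}$, in the coordinates of gadget $i$, has sign $X_i$.

By Lemma 2(a), the sequence of positions up to and including time $t_i$ is a function of $(X_j)_{j>i}$, the noise and the agent's randomness. These variables are jointly independent of $X_i$. They also determine $A_j$ for every $j>i$, because $t_j\le t_i$. Consequently,
$$\mathbb P\Big(\bigcap_{j\ge i}A_j\Big)\le\frac12\,\mathbb P\Big(\bigcap_{j>i}A_j\Big).$$

Let $w(X,q)$ be the probability, given $X$, that this run reaches $z_2$ before any violation. By Lemma 2, such a run satisfies every $A_i$. Hence $\mathbb E\,w(X,q)\le2^{-k}$.

Now start the agent at $s_0$. Given $X$ and $\beta$, its position and memory form a time-homogeneous Markov chain. Apply the strong Markov property at the first visit to $z_1$. The probability of visiting $z_1$ first and then $z_2$, before any violation, is at most
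$$\mathbb E\sum_q w(X,q)\le2^{M-k}.\tag{3}$$
The same bound holds with the arms exchanged. Adding the two gives the first assertion.

The reward vanishes away from the two ends, so the trajectory up to its first arrival at an end is independent of $\beta$. The first end visited is therefore $z_\beta$ with probability at most $1/2$. Any other safe visit to $z_\beta$ is covered by (3) or its counterpart. ∎

### D. Proof of Lemma 3

Put $Q=\lceil2d/\Delta\rceil\ge2$. Dirichlet's approximation theorem states that for every $\alpha\in\mathbb R^d$ there are an integer $1\le q\le Q^d$ and $u\in\mathbb Z^d$ with $\|q\alpha-u\|_\infty\le1/Q$.

We first show that any step $x\to_\epsilon y$ can be replaced by an $(\epsilon-\Delta)$-chain with steps of $\ell_\infty$-length at most $W$. We use induction on $\|v\|_1$, where $v=y-x$. If $\|v\|_\infty\le W$, there is nothing to prove.

Otherwise, apply Dirichlet's theorem to $\alpha=v/\|v\|_\infty$. The point $q\alpha$ lies on the segment from $0$ to $v$. Since $1/Q<1$, we have $u\in\mathrm{Box}(0,v)$ and $\|u\|_\infty=q\in[1,W]$. Moreover,
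$$\|u\|+\|v-u\|\le\|v\|+2d/Q\le\|v\|+\Delta.$$
The state $y'=y-u$ lies in $\mathrm{Box}(x,y)$, so $x\to_\epsilon y'$, and the induction hypothesis applies to this step. The step from $y'$ to $y$ completes the chain, because
$$g(y')\ge\epsilon+\|v\|-\|v-u\|\ge\|u\|+\epsilon-\Delta.$$

Apply this replacement to an $\epsilon$-chain from $s_0$ to $b$, and erase cycles. We obtain a chain $y_0,\dots,y_\ell$ of distinct states with margin $\epsilon-\Delta\ge\epsilon^*+\Delta$.

For $i\le\ell-2$, put $v=y_{i+1}-y_i$. Then $g(y_i)\ge\|v\|+\epsilon^*+\Delta$ and $g(y_{i+1})\ge1+\epsilon^*+\Delta$. Hence
$$g(y_i+x)\ge\phi_v(x)+c(v)+\Delta\qquad\text{for }x\in\mathrm{Box}(0,v).$$
A sequence attaining (1), translated by $y_i$, is therefore a $\Delta$-chain from $y_{i+1}$ to $y_i$ inside $\mathrm{Box}(y_i,y_{i+1})$. Adding the forward step closes the loop. ∎

### E. Proof of Lemma 4

For $B\ge\Delta$, put
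$$N=\Big\lceil\frac{8B^2}{\Delta^2}\ln\frac2\xi\Big\rceil,\qquad\zeta=\frac{2\sigma^2}{B^2}e^{-B^2/(8\sigma^2)}.$$
Choose $B=O(\sqrt{\log(1/\xi)})$ so that $N\zeta\le\xi/2$.

The test takes $N$ fresh measurements of $F(s)$. For each measurement $y$, it tosses a coin whose probability of heads is
$$\frac12+\frac{y-\theta-\Delta/2}{2B},$$
clipped to $[0,1]$. It accepts if more than $N/2$ tosses are heads. Two counters suffice.

Let $u=F(s)-\theta-\Delta/2$, and suppose first that $|u|\le\Delta/2$. If $\omega$ is the measurement error, clipping changes the conditional probability of heads by at most
$$\frac{\mathbb E[(|\omega|-B/2)_+\mid\text{past}]}{2B}\le\frac1B\int_{B/2}^\infty e^{-t^2/(2\sigma^2)}\,dt\le\zeta.$$
Except with probability $N\zeta$, the tosses can thus be coupled to equal independent tosses with heads probability $1/2+u/(2B)$. For $-\Delta/2\le u<\Delta/2$, define $\pi(u+\Delta/2)$ as the acceptance probability for these independent tosses.

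If $u\ge\Delta/2$, monotonicity of clipping shows that each conditional probability of heads is at least $1/2+\Delta/(4B)-\zeta$. Except with probability $N\zeta$, the tosses then dominate independent tosses with heads probability $1/2+\Delta/(4B)$. By Hoeffding's inequality, the test rejects with probability at most
$$N\zeta+e^{-N\Delta^2/(8B^2)}\le\xi.$$
The case $u<-\Delta/2$ is symmetric. ∎

### F. Proof of Theorem 2

We first analyse an ideal run, in which each test uses fresh randomness and accepts with probability exactly $\pi(F(s)-\theta)$.

*Safety.* An accepted safety test certifies the monotone path that follows it. All other moves retrace such paths. The ideal run is therefore safe.

*The walk of bases.* Ignore all instructions to stay forever. The bases then form a Markov chain. For $x\ne y$, its transition probability is
$$P(x,y)=\frac1{|\mathcal L|}\sum_{\Gamma\ni x,y}\frac1{|\Gamma|}\prod_{(z,z')\in\Gamma}\pi\big(g(z)-\|z'-z\|\big).$$
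The sum is over loops in $\mathcal S$ through both states, and the product is over the steps of the loop. This expression is symmetric in $x$ and $y$. Thus the chain is reversible, with a uniform stationary law on the communicating class of $s_0$.

We use two standard facts [16, Chs. 1 and 9]. First, the mean return time to a state is the reciprocal of its stationary mass. The excursions from $s_0$, which are i.i.d., therefore have mean length at most $n$. Second, give each pair $\{x,y\}$ the conductance $P(x,y)$. An excursion then visits $y\ne s_0$ with probability equal to the effective conductance between $s_0$ and $y$. This is at least the series conductance of any path joining them.

*Optimality.* Let $b$ maximize $r$ on $\mathcal R_\epsilon$. If $b\ne s_0$, take the chain from Lemma 3. A loop has at most $(W+1)^d$ points, so $P(y_i,y_{i+1})\ge p_0$ for $i\le\ell-2$. With probability at least $p_0/n$, an excursion therefore contains a round with base $y_{\ell-1}$. The first such round draws the loop $(0,b-y_{\ell-1})$ with probability at least $p_0$, and then tests the reward at $b$.

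If $b=s_0$, the first round tests the reward at $b$ whenever its loop fits in $\mathcal S$. In both cases, each excursion tests the reward at $b$ with probability at least $\kappa=p_0^2/n$.

Let $j^*$ be the least $j\ge1$ with $\theta_j+\Delta\le r(b)$. Then $j^*\le J$ and
$$\theta_{j^*}\ge r(b)-2\Delta\ge r(b)-\eta.$$
Any accepted reward test at a level $j\le j^*$ is thus a correct stop, and a test at $b$ at level $j^*$ always accepts. Every level ends almost surely. Level $j^*$ ends without a test at $b$ with probability at most
$$\sum_{i\ge1}p(1-\kappa)^i\le p/\kappa=\delta/3.$$

*Time.* Each level consists of a geometric number of excursions with mean $1/p$, independent of the walk. The expected number of rounds before stopping is at most $Jn/p=O(n^2)$. By Markov's inequality, there are at most $3Jn/(p\delta)$ rounds, except with probability $\delta/3$. Each round has $O(1)$ tests and $O(N)$ steps.

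*The real run.* The expected number of tests in the ideal run is at most $Cn^2$, for a constant $C\ge1$ independent of $\xi$. By Lemma 4, the real and ideal runs can be coupled so that, while they agree, each test separates them with conditional probability at most $\xi$. They ever separate with probability at most $Cn^2\xi$. Choose $\xi=\delta/(3Cn^2)$. The total failure probability is then at most $\delta$, and $N=O(\log^2n)$.

*Storage.* The agent stores $j$, the loop, its progress through the round, and the two test counters. Only the counters grow with $n$, and they take $O(\log\log n)$ bits. The base need not be stored, because its displacement from the current position is determined by the loop and the progress. Each step takes $O(1)$ operations. ∎

### G. Proof of Lemma 5

*Upper bound.* Use Lemma 4 with $\Delta=\min\{\epsilon,\eta/2\}$, and define $\theta_j$ and $J$ as before. The agent stores bitmaps of the certified states, initially $\{s_0\}$, and of the processed states.

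It repeatedly walks within the certified set to an unprocessed state $x$. There it runs $\mathrm{Test}(g,\|x-y\|)$ for every $y\in\mathcal S$, and certifies $\mathrm{Box}(x,y)$ on acceptance. The certified set remains connected. It also tests the reward against every $\theta_j$, and remembers the highest threshold accepted so far and a state that accepted it. When all certified states are processed, it walks to that state and stays.

With ideal tests, this agent is safe, processes all of $\mathcal R_\epsilon$, and ends within $2\Delta\le\eta$ of the best reward there. It makes at most $n(n+J)$ tests, so $\xi=\delta/(n(n+J))$ suffices. It uses $2n+O(\log n)$ bits.

*Lower bound: instances.* Put $H=\lceil\epsilon\rceil+1$ and $s_0=(m-1)e_1$. Instance $0$ has zero reward and
$$g_0(x)=\min\{H,x_1-1\}.$$
Its unsafe set is the face $\{x_1=0\}$.

For $1\le i\le I=\lfloor m/(4H+3)\rfloor$, put $b_i=(4H+3)(i-1)e_2$. Instance $i$ has reward $r_0\mathbf 1_{\{b_i\}}$ and
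$$g_i(x)=\max\big\{g_0(x),\ \min\{H,\ 2H+1-\|x-b_i\|_\infty\}\big\}.$$
These functions are $1$-Lipschitz, with values in $\{-1,\dots,H\}$. The cubes $U_i=\{x:\|x-b_i\|_\infty\le2H+1\}$ are disjoint, and $g_i=g_0$ outside $U_i$. For large $m$, a path of unit steps on which $g_i=H$ joins $s_0$ to $b_i$. Hence $b_i\in\mathcal R_\epsilon$ in instance $i$.

*Noise.* Rewards are observed exactly. For each safety value $\mu$, fix a law with mean $\mu$ and full support on $\{-2,\dots,H+1\}$. A measurement is drawn from this law with probability $\nu$, and equals $\mu$ otherwise. Its error $\omega$ has mean zero and satisfies $|\omega|\le B:=H+2$. Therefore
$$\mathbb Ee^{t\omega}\le\min\big\{1+\tfrac12\nu t^2B^2e^{|t|B},\ e^{|t|B}\big\}.$$
Take $\nu=\min\{1,\sigma^2B^{-2}e^{-2B^2/\sigma^2}\}$. The first bound for $|t|\le2B/\sigma^2$, and the second for larger $|t|$, show that $\omega$ is $\sigma$-sub-Gaussian. The likelihood ratios between these measurement laws are bounded by a constant $\Lambda>1$.

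*Comparison.* Stop the Markov chain of positions and memory states when it reaches the face $\{x_1=0\}$. Let $Z_i$ be the event that it stops in $U_i$. A successful agent satisfies
$$\mathbb P_i(Z_i)\ge1-\delta,\qquad\sum_i\mathbb P_0(Z_i)\le\delta.\tag{4}$$
The transition matrices for instances $0$ and $i$ differ in at most $R=(4H+3)^d2^M$ rows. In these rows, corresponding entries are within a factor $\Lambda$ of each other.

Consider changing a single such row $u$. For the chain started at $w$, let $\alpha_w$ be the probability that $Z_i$ occurs with no visit to $u$. Let $\beta_w$ be the probability of never visiting $u$. Visits at time zero count, so neither quantity depends on row $u$. The probability of $Z_i$ from $w$ is
$$\alpha_w+(1-\beta_w)\frac{\sum_{w'}P(u,w')\alpha_{w'}}{\sum_{w'}P(u,w')\beta_{w'}},$$
where the fraction is zero if its denominator vanishes. Changing row $u$ changes this probability by a factor of at most $\Lambda^2$.

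Changing the rows one at a time gives $\mathbb P_0(Z_i)\ge\Lambda^{-2R}\,\mathbb P_i(Z_i)$. By (4), $\Lambda^{2R}\ge I(1-\delta)/\delta$. Since $I=\Omega(n^{1/d})$, we obtain $2^M=\Omega(\log n)$. ∎

### H. Proof of Theorem 3

If $\epsilon>\epsilon^*$, combine Theorem 2 with Lemma 5.

If $\epsilon<\epsilon^*$, choose $v$ with $\epsilon<c(v)$. A successful agent must visit $z_\beta$, since $\eta<r_0$. Theorem 1 gives $1-\delta\le1/2+2^{M-k}$, so $M=\Omega(n)$. Lemma 5 gives the matching upper bound.

Finally, suppose that $\epsilon=c(v)>0$. Carry out the construction at margins $\epsilon'<\epsilon$, with the same $\rho$. The set $T$ increases with $\epsilon'$ and lies in a fixed cube, so it is constant for $\epsilon'$ close to $\epsilon$. For these margins, the terrains have the form
$$g_X=\bar g_X-(\epsilon-\epsilon'),$$
where $\bar g_X$ does not depend on $\epsilon'$. Under $\bar g_X$, both ends belong to $\mathcal R_\epsilon$.

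Use Gaussian noise of variance $\sigma^2$. An agent that is successful at margin $\epsilon$ visits $z_\beta$ under $\bar g_X$ with probability at least $1-\delta$. For every fixed $t$, the law of its first $t$ steps under $g_X$ converges in total variation to that under $\bar g_X$ as $\epsilon'\uparrow\epsilon$. Its probability of visiting $z_\beta$ under $g_X$ therefore has lower limit at least $1-\delta$.

The agent is also safe under $g_X$ with probability at least $1-\delta$. Theorem 1 now gives $1-2\delta\le1/2+2^{M-k}$. Since $\delta<1/4$, we again have $M=\Omega(n)$. ∎

### I. Proof of Proposition 1

Write $\epsilon_d$ for the right side of (2), and call the terms in (1) the *costs* of the steps.

*Lower bound.* Take $v=(1,\dots,1)$. The first step of any sequence in (1) leads to a point with $k\ge1$ zero coordinates, and costs $\sqrt k-1$. If $k<d$, that point has $\phi_v=\sqrt d-\sqrt{d-k}$, so the next step costs at least $1-\sqrt d+\sqrt{d-k}$. If $k=d$, the first cost is already the larger of the two terms in (2). Hence $c(v)\ge\epsilon_d$.

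*Upper bound.* Let $k$ attain the minimum in (2), and put $a=\min\{1,\sqrt d-\sqrt{d-k}\}$. Then $a\le k/\sqrt d$ and $2a\sqrt d-a^2\le k$. For $1\le l\le d$, it follows that
$$a\sqrt l\le\min\{l,k\},\qquad 2a\sqrt l-a^2\le\min\{l,k\}.\tag{5}$$

By symmetry, we may assume that $v_1\ge\dots\ge v_j\ge1$ and that the other coordinates vanish. Let $\mathbf 1_l=e_1+\dots+e_l$, and put
$$w=v-\mathbf 1_j,\qquad v'=v-\mathbf 1_{\min\{j,k\}}.$$
The vector $w$ is a nonnegative combination of the $\mathbf 1_l$. The triangle inequality and the first part of (5) give $a\|w\|\le\sum_{i\le k}w_i$. Using also the second part of (5),
$$\|v\|^2-\|v'\|^2=\min\{j,k\}+2\sum_{i\le k}w_i\ge2a\sqrt j-a^2+2a\|w\|\ge2a\|v\|-a^2.$$
Since $\|v\|\ge1\ge a$, we obtain $\|v'\|\le\|v\|-a$.

Step from $v$ to $v'$, and then follow a monotone path to $0$. The first step costs at most $\sqrt k-1$. Along the rest of the path $\phi_v\ge a$, so each later step costs at most $1-a$. Both bounds are at most $\epsilon_d$, which proves (2).

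*Other norms.* For $p=1$, take a unit step from $v$ towards $0$. For $p=\infty$, step to $v-\operatorname{sign}(v)$. In both cases the step costs $0$ and reduces the norm by $1$. Then $\phi_v\ge1$ along any monotone continuation to $0$, so $c(v)=0$.

For $1<p<\infty$, take $v=e_1+e_2$. The direct step to $0$ costs $2^{1/p}-1>0$. Every other sequence contains a step out of $e_1$ or $e_2$, which costs at least $2-2^{1/p}>0$. Hence $\epsilon^*>0$. ∎
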